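# Exact Cryo-EM Identifiability From a Fixed Number of Pixels Under Random Shifts, Defocus, and Astigmatism

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recovery guarantee for CryoGAN, a distribution-matching method for single-particle cryo-electron microscopy (cryo-EM), concerns continuous images and known distributions of the imaging parameters. We prove an exact guarantee for pixelated images. We assume that the orientation, shift, defocus, and astigmatism have a joint density, which may be unknown, and that the contrast transfer function has the standard form, with known fixed aberrations and a known envelope of Gaussian decay. Then, for every nonzero, nonnegative, compactly supported structure, the distribution of a block of 378 × 378 pixels determines the distribution of the continuous projections. The pixel size is arbitrary and no bandlimit is assumed. The noise may be additive with any known law, centered Gaussian with unknown covariance, or Poisson. The structure is therefore determined up to an isometry when the orientation distributions have full support. Without a support condition, the same holds outside an explicit family of mirror-symmetric structures. Some exception is necessary: we construct two noncongruent ellipsoids that have the same image distribution under a common orientation density, which disproves the original guarantee as stated. We obtain identifiability and consistency, but no convergence rate.**

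***Index Terms*—Single-particle cryo-EM, distribution matching, identifiability, sampling, super-resolution, contrast transfer function.**

## I. Introduction

A single-particle cryo-EM experiment records many noisy images of one molecule. Each image has its own unknown orientation and shift, and each is filtered by a contrast transfer function (CTF). Gupta, McCann, Donati, and Unser [1] proposed to reconstruct the molecule by making the distribution of simulated images agree with that of the recorded ones. Their Theorem 1 asserts that exact agreement forces the correct structure, up to rotation and reflection.

That theorem treats each image as a function on the plane. It also requires the simulator to use the true distributions of the orientations, shifts, CTF parameters, and noise. A detector returns only finitely many numbers per image, and in that case [1] claims recovery only up to a discretization error. Such an error seems unavoidable, since the structure has infinitely many degrees of freedom and the pixel grid both crops and aliases the image.

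We show that, at the level of distributions, there is no such error. When the imaging parameters vary continuously, a fixed number of pixels determines the distribution of the continuous projections. The reason is that every pixel satisfies the same differential equation, which relates a change of defocus to a change of shift. This equation constrains how the images of one structure can imitate those of another.

### A. Contributions and Outline

Our main contribution is (1) an exact passage from the distribution of 378 × 378 pixels to that of the continuous projections. It holds for all nonzero, nonnegative, compactly supported structures, for a standard CTF with an envelope of Gaussian decay, and for any joint density of the imaging parameters. From it we derive (2) uniqueness of the structure up to an isometry, provided that the orientation distributions have full support or that the structure lies outside an explicit exceptional family. We also give (3) a counterexample to [1, Theorem 1] and to the result of [2] on which it relies. For this reason, our proof uses neither.

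Section II reviews earlier work and Section III sets up the model. Section IV states the main theorem. Section V contains two consequences and the counterexample, and Section VI discusses limitations. The main proof is in the Appendix.

## II. Related Works

Earlier results concern either continuous images or structures with finitely many parameters.

**Continuous Images.** Uniqueness with unknown views has been studied through common lines and geometric moments, under nondegeneracy conditions [3], [4]. Kurlberg and Zickert [5] prove generic uniqueness for a curved Ewald sphere, with a continuous detector and a dense set of views. Elbau and Schmutz [6] study the infinitesimal recovery of an unknown rotation. Panaretos [2, Theorem 3.1] states that distinct shapes have mutually singular projection distributions. Theorem 1 of [1] builds on this statement, and related guarantees are given for unknown angle distributions in 2D [7] and for multiple conformations [8].

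**Finitely Many Parameters.** Moment methods work with bandlimited structures [9], [10]. For example, Balanov *et al.* [10] recover a generic structure in a finite shell model from three moments under uniform views, given a condition on the shell counts. The closest work on coarse sampling is super-resolution multi-reference alignment [11], where $L$ samples per observation identify a signal of length $O(L^2)$, given a prior. Polyhedra and point sources can also be recovered from sampled projections at unknown angles [12]. We know of no earlier result in which one finite detector identifies cryo-EM structures from an infinite-dimensional class.

**Borrowed Tools.** We use couplings as in [2] and remove additive noise with characteristic functions as in [1]. The chain of kernels in Lemma 3 is the classical Casoratian argument, and the use of finitely many samples to follow a finite-dimensional state is in the spirit of delay embeddings [13]. Proposition 2 is an infinitesimal common-lines argument (compare [6]). The eigenvalue computation in Lemma 2 is of the Kovalevskaya type [14]. Extremal views, which we use in Proposition 3, appear in [5], [15].

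## III. Cryo-EM With a Finite Detector

### A. Problem Statement

A *structure* is a nonzero, finite, nonnegative measure $f$ on $\mathbb R^3$ with compact support. This includes density maps and atomic models. Its Fourier transform $F(\zeta)=\int e^{-i\zeta\cdot x}\,df(x)$ is entire, and we write $G$ for that of a second structure $g$. Two structures are *congruent* if an isometry of $\mathbb R^3$ maps one to the other. We ask whether the distribution of the recorded pixels determines $f$ up to congruence.

### B. Image-Formation Model

The imaging parameters are
$$a=(R,t,D)\in\mathcal A=SO(3)\times\mathbb R^2\times\mathrm{Sym}_2 .$$
Here $R$ is the orientation and $t$ is the shift. The real symmetric $2\times2$ matrix $D$ encodes the two defocus values and the astigmatism angle. These are the eight parameters of [1].

We identify $\xi\in\mathbb R^2$ with $(\xi,0)\in\mathbb R^3$. The shifted projection $p_f(a)$ has Fourier transform
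$$\hat p_f(a,\xi)=e^{-it\cdot\xi}F(R\xi),$$
and we call $\xi\mapsto F(R\xi)$ a *slice*. The CTF is
$$H_D(\xi)=E(\xi)\sin\chi_D(\xi),\qquad \chi_D(\xi)=\xi^{\mathsf T}D\xi+\psi(\xi).$$
The phase $\psi$ accounts for spherical aberration and amplitude contrast. The envelope $E$ accounts for damping, the aperture, and the response of a pixel. For a finite set $S$ of pixel centers, the clean image is the vector
$$Y_f(a)=\left(\frac1{4\pi^2}\int_{\mathbb R^2}H_D(\xi)\,\hat p_f(a,\xi)\,e^{in\cdot\xi}\,d\xi\right)_{n\in S}.\tag{1}$$

### C. Stochastic Model

The parameter $a$ is drawn from a law $\pi$ and is not observed. The recorded image is a noisy version of $Y_f(a)$. We compare this model with a second one that has structure $g$ and parameter law $\pi'$.

## IV. Distribution Matching on a Finite Detector

We make the following assumptions:

1. Both models use the same $\psi$ and $E$. The phase $\psi$ is a real even polynomial. The envelope $E$ is real, even, and measurable. It is continuous and nonzero at the origin, and $|E(\xi)|\le Ce^{-\epsilon|\xi|^2}$ for some $C,\epsilon>0$.
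2. The laws $\pi$ and $\pi'$ have densities on $\mathcal A$.
3. The set $S$ contains a $378\times378$ block of a square grid of some spacing $h>0$.
4. One of the following holds.
   - The noise is additive, independent of the imaging parameters, and has the same law in both models.
   - The noise is additive, independent of the imaging parameters, and centered Gaussian, with an arbitrary covariance in each model.
   - Given the imaging parameters, the pixels are independent Poisson variables. Their means are the clean values plus a constant common to both models.

Assumption 1) covers a Gaussian envelope or a finite aperture, combined with point sampling or with integration over square pixels. Assumption 2) allows $\pi\neq\pi'$, dependent parameters, and arbitrarily small supports. We place no condition on common zeros of the CTFs or on zeros of the characteristic function of the noise.

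Let $\bar x$ be the barycenter of $f$, and define the moment polynomials
$$m_k(\zeta)=\int\big(\zeta\cdot(x-\bar x)\big)^k\,df(x).$$

*Definition 1:* The structure $f$ is *exceptional* if there are $u,v\in\mathbb R^3$ and integers $\alpha,\beta\ge0$ such that every $m_k$ is a polynomial in
$$q(\zeta)=\zeta\cdot\zeta\qquad\text{and}\qquad P(\zeta)=(u\cdot\zeta)^\alpha(v\cdot\zeta)^\beta .$$

Ellipsoids and axially symmetric structures are exceptional. Every exceptional structure has a mirror plane parallel to $u$ and $v$, so no chiral structure is exceptional.

**Theorem 1:** *Let Assumptions 1)–4) hold, and suppose that the recorded image has the same distribution in the two models. Then:*

*(a) The pair $(p_f(a),H_D)$ under $\pi$ has the same distribution as the pair $(p_g(a),H_D)$ under $\pi'$.*

*(b) If $f$ is not exceptional, then $g$ is congruent to $f$.*

*(c) If the orientation marginals of $\pi$ and $\pi'$ both have support $SO(3)$, then $g$ is congruent to $f$, whether or not $f$ is exceptional.*

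Part (a) holds for all structures. It says that the distribution of the continuous projections survives the CTF, the cropping, the aliasing, and the noise. The number of pixels does not depend on the size or smoothness of the structure, or on $h$. Congruence is the strongest possible conclusion in (b) and (c), because an isometry of the structure can be absorbed into the law of $(R,t)$.

## V. Consequences and a Counterexample

### A. Several Conformations

**Corollary 1:** *Let each image come from one of finitely many nonexceptional structures, chosen at random, each with its own parameter density. Under Assumptions 1)–4), any finite mixture of structures with the same image distribution gives the same total weight to each congruence class.*

The proof is in Appendix D.

### B. The Wasserstein Objective

Let $\mathcal K$ be the set of structures supported in a fixed closed ball, with mass in a fixed compact subinterval of $(0,\infty)$. Let $\Pi$ be the set of laws on $\mathcal A$ whose densities are bounded by a fixed integrable function.

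**Corollary 2:** *Let Assumptions 1) and 3) hold, with independent additive noise of known law and finite first moment. Let $(f,\pi)\in\mathcal K\times\Pi$, with $f$ not exceptional. Let $(g_N,\pi_N)\in\mathcal K\times\Pi$ minimize the Wasserstein distance $W_1$ between the model law and the empirical law of $N$ independent images. Then, almost surely, every weak limit point of $(g_N)$ is congruent to $f$.*

*Proof:* Almost surely, the empirical law converges to the true law in $W_1$. By minimality and the triangle inequality, so does the fitted law. The sets $\mathcal K$ and $\Pi$ are weakly compact. Along a subsequence with $(g_N,\pi_N)\to(g,\pi')$, the Fourier transforms of $g_N$ are bounded and converge locally uniformly, so $Y_{g_N}\to Y_g$ uniformly on $\mathcal A$. Hence $(g,\pi')$ produces the true image law, and Theorem 1(b) applies. ∎

### C. Two Indistinguishable Ellipsoids

**Proposition 1:** *Let $f$ and $g$ be the uniform probability densities on the centered ellipsoids with squared semiaxes $(2,3,5)$ and $(4,3,1)$. There is a bounded density on $SO(3)$ under which their projections have the same distribution.*

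*Proof:* Let $A=\mathrm{diag}(2,3,5)$. For a single function $\phi$, we have $F(\zeta)=\phi(\zeta^{\mathsf T}A\zeta)$ and $G(\zeta)=\phi(\zeta^{\mathsf T}(6I-A)\zeta)$. Let $C(R)$ be the upper-left $2\times2$ block of $R^{\mathsf T}AR$. It suffices to give $C(R)$ and $6I-C(R)$ the same law.

Let the third column $\nu$ of $R$ have squared entries $(1/4,1/8,5/8)$. Then
$$\operatorname{tr}C=10-\nu^{\mathsf T}A\nu=6,\qquad \det C=30\,\nu^{\mathsf T}A^{-1}\nu=35/4 .$$
By in-plane rotation, $C$ thus takes the values $C_1=\mathrm{diag}(5/2,7/2)$ and $C_2=6I-C_1$.

At either point, let $w$ consist of the first two entries of the last column of $R^{\mathsf T}AR$. Both are nonzero, because $5/2$ and $7/2$ are not eigenvalues of $A$. The derivatives of $\xi^{\mathsf T}C\xi$ under the three coordinate rotations are nonzero multiples of $\xi_1\xi_2$, $\xi_1(w\cdot\xi)$, and $\xi_2(w\cdot\xi)$. These are linearly independent, so $C$ is a local diffeomorphism there.

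The uniform law on two small balls of equal radius around $C_1$ and $C_2$ is invariant under $C\mapsto6I-C$. Its image under the two local inverses has the required bounded density. ∎

The two laws remain equal after independent shifts, CTFs, and noise are applied. This contradicts [1, Theorem 1] as stated. Because the density is bounded, the two projection laws under Haar measure dominate a common nonzero measure. This contradicts the mutual singularity stated in [2, Theorem 3.1].

## VI. Discussion

### A. Scope of Theorem 1

Some randomness beyond the orientation is necessary. If $t$ and $D$ are fixed, a radial structure produces a single clean vector, which cannot determine its radial profile. Our proof uses continuous variation of the shift, the defocus, and the astigmatism. This agrees with the density assumption of the theorem in [1]. It does not cover the whole-pixel shifts and the finite list of CTFs in their implementation.

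The theorem concerns exact equality of distributions and uses analytic continuation. It does not say that detail below the pixel size can be recovered from a practical number of images, or that adversarial training finds a global minimizer.

### B. Future Improvements

The constant 378 comes from a dimension count, and we do not claim that it is optimal. It covers the original $384\times384$ β-galactosidase images used in [1], but not their downsampled versions. Smaller detectors, discrete CTF distributions, and quantitative stability remain open.

## Appendix: Proof of Theorem 1

After some preliminaries, we recover the structure from continuous projections in Appendix B. Appendix C, which is the core of the argument, recovers these projections from clean pixels. Appendix D adds the noise and concludes.

### A. Notations and Preliminaries

"Analytic" means real-analytic. The zero set of a nonzero analytic function on a connected manifold is null and nowhere dense. By Assumption 1), $Y_f$ is bounded. It is also analytic, because (1) converges locally uniformly for complex parameters near real ones. After discarding pixels and translating $t$, we may take $S=h\{0,\dots,377\}^2$.

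Let $\Theta_0,\Theta_1,\Theta_2$ be the left-invariant vector fields on $SO(3)$ generated by $e_2e_1^{\mathsf T}-e_1e_2^{\mathsf T}$ and by $e_3e_j^{\mathsf T}-e_je_3^{\mathsf T}$ for $j=1,2$. Then $[\Theta_1,\Theta_2]=\Theta_0$. With $F_R=F\circ R$ and $\partial_\theta=\xi_1\partial_2-\xi_2\partial_1$, we have on $\mathbb R^2$
$$\Theta_0F(R\xi)=\partial_\theta F_R(\xi),\qquad \Theta_jF(R\xi)=\xi_j\,\partial_3F_R(\xi)\quad(j=1,2).\tag{2}$$

**Lemma 1:** *Let $Y,Y':\mathcal A\to\mathbb R^S$ be analytic. There are null sets $\mathcal N,\mathcal N'$ with the following property. If $a\notin\mathcal N$, $b\notin\mathcal N'$, and $Y(a)=Y'(b)$, then some analytic diffeomorphism $\Phi$ between neighborhoods of $b$ and $a$ satisfies $\Phi(b)=a$ and $Y\circ\Phi=Y'$.*

*Proof:* Discard the closed null sets on which the ranks are below their maxima $r$ and $r'$. Cover the remainders by countably many open sets on which $Y$ and $Y'$ are submersions onto embedded analytic manifolds $M_i$ and $M'_j$. Preimages of null sets under submersions are null.

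If $r\ne r'$, then $M_i\cap M'_j$ is null in the manifold of larger dimension. We discard its preimage, and no pair $(a,b)$ remains.

Let $r=r'$. Near each of its points, $M_i\cap M'_j$ is cut out of $M_i$ by analytic equations. Its points that are not interior relative to $M_i$ therefore form a null set, whose preimage we discard. Near every other common point, $M_i$ and $M'_j$ coincide. By the rank theorem, $Y$ and $Y'$ are then the same coordinate projection in suitable charts, which gives $\Phi$. ∎

### B. Recovery From Continuous Projections

In this subsection, structures have barycenter zero, so that $F=\sum_k(-i)^km_k/k!$.

**Lemma 2:** *Let $f$ be nonexceptional. For $R$ in a dense open set, the only real quadratic form $Q$ and real linear form $\ell$ on $\mathbb R^2$ with*
$$Q\,\partial_3F_R+\ell\,\partial_\theta F_R=0\quad\text{on }\mathbb R^2\tag{3}$$
*are $Q=\ell=0$.*

*Proof:* A nontrivial relation (3) is a linear dependence among five functions. It is detected by their Gram determinant on the unit disk, which is analytic in $R$. We may therefore suppose that such a relation holds for every $R$, and show that $f$ is exceptional. Radial structures are exceptional, so let $f$ be nonradial.

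*Step 1: A quadratic vector field annihilates every $m_k$.* By homogeneity, each $m_k$ satisfies (3) with the same $Q$ and $\ell$. Set $W_k=\zeta\times\nabla m_k$. In the frame $R$, relation (3) says that, on the plane, every $W_k$ is parallel to the nonzero quadratic vector $w=(-\ell\xi_2,\ell\xi_1,Q)$.

Take a nonzero $W_k$ and divide it by the greatest common divisor of its components, obtaining a real homogeneous field $W$. Its components have finitely many common zeros in the complex projective plane, so they remain coprime on a generic real plane. On such a plane, $w$ is a polynomial multiple of $W$. Hence $\deg W\le2$, and $W_k\times W=0$ identically for all $k$. Since $\zeta\cdot W=0$, we have $W_k\times W=-(W\cdot\nabla m_k)\zeta$, so
$$W\cdot\nabla m_k=0\quad\text{for all }k .$$
After multiplication by a form, we may take $\deg W=2$. The identity $\zeta\cdot W=0$ then gives $W=\zeta\times M\zeta$ for a real matrix $M$, by exactness of the Koszul complex. Write $M\zeta=T\zeta+\mu\times\zeta$, with $T$ symmetric.

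*Step 2: The vector $\mu$ is a multiple of an eigenvector of $T$.* Divide a nonradial moment polynomial by the largest possible power of $q$. We get a form $m$ of some degree $k\ge1$ that is annihilated by $W$ and does not vanish identically on the irreducible complex cone $\{q=0\}$. With $V=\zeta\times T\zeta$, we have $W=V+q\mu-(\mu\cdot\zeta)\zeta$. Thus
$$V\cdot\nabla m=k(\mu\cdot\zeta)\,m\quad\text{on the cone}.\tag{4}$$
If $T$ were scalar, (4) would give $\mu=0$ and $W=0$. So we may take $T=\mathrm{diag}(s_1,s_2,s_3)$ with $s_1\ge s_2\ge s_3$ and $s_1>s_3$. The points
$$c=\big(\sqrt{s_2-s_3},\ \pm i\sqrt{s_1-s_3},\ \pm\sqrt{s_1-s_2}\big)$$
lie on the cone and satisfy $V(c)=\sigma c$, where $\sigma=-c_1c_2c_3\in i\mathbb R$.

Take a holomorphic curve $\zeta(z)$ on the cone with $\zeta(0)=c$ and $\zeta'(0)$ not parallel to $c$. Since $V$ is tangent to the cone,
$$V(\zeta(z))=\nu_0(z)\zeta(z)+\nu_1(z)\zeta'(z),\qquad \nu_0(0)=\sigma,\quad\nu_1(0)=0 .$$
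On the tangent plane $c^\perp$, the Jacobian of $V$ at $c$ has eigenvalues $2\sigma$ and $\sigma+\nu_1'(0)$. Differentiating $\zeta\cdot V=0$ shows that its eigenvalue on $\mathbb C^3/c^\perp$ is $-\sigma$. Its trace is zero, so $\nu_1'(0)=-2\sigma$.

Let $j$ be the order of vanishing of $m(\zeta(z))$ at $0$. Dividing (4) by $m$ and letting $z\to0$ gives
$$k\,\mu\cdot c=(k-2j)\sigma .$$
If the $s_i$ are distinct, taking real parts for both signs gives $\mu_1=\mu_3=0$. Otherwise $\sigma=0$, and the equations $\mu\cdot c=0$ place $\mu$ on the axis of the simple eigenvalue.

*Step 3: The form of the moments.* Use coordinates $\zeta=(\eta,z)\in\mathbb R^2\times\mathbb R$, with $z$ along this eigenvector. Subtracting a scalar from $M$ does not change $W$, so we may assume that $M\zeta=(M_0\eta,0)$. With $J$ the rotation by $\pi/2$,
$$W=\big(zJM_0\eta,\ \det(\eta,M_0\eta)\big).$$
If $M_0$ is scalar, every $m_k$ is axially symmetric and is a polynomial in $q$ and $z$, as required.

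Otherwise $\det(\eta,M_0\eta)\not\equiv0$. The field $W$ annihilates separately the parts of $m_k$ that are even and odd in $z$. If the odd part had lowest term $z^{2r+1}B(\eta)\neq0$, its image would have the nonzero lowest term $(2r+1)z^{2r}\det(\eta,M_0\eta)B(\eta)$. Hence $m_k$ is even in $z$, and $m_k=\sum_iq^iB_{k,i}(\eta)$. Each binary form $B_{k,i}$ is annihilated by the derivation $JM_0\eta\cdot\nabla$.

Some $B_{k,i}$ is nonconstant, so the nonzero matrix $JM_0$ is not scalar. Every linear factor of a nonzero annihilated form is an eigenvector of the derivation. Up to scaling, there are at most two such factors. If there is one, it is real and we are done. If there are two, $\ell_1$ and $\ell_2$, their eigenvalues $\lambda_1,\lambda_2$ are not both zero, and $\ell_1^i\ell_2^j$ is annihilated exactly when $i\lambda_1+j\lambda_2=0$. So every $B_{k,i}$ is a constant times a power of a single form $\ell_1^\alpha\ell_2^\beta$.

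If $\ell_1,\ell_2$ are real, $f$ is exceptional. If not, they are conjugate and $\alpha=\beta=1$. A real quadratic form on $\mathbb R^3$, minus its middle eigenvalue times $q$, is a product of two real linear forms. So $f$ is again exceptional. ∎

**Proposition 2:** *Let $f$ be nonexceptional. Let $\rho,\tilde\rho$ be analytic submersions from a nonempty open set $O\subset\mathcal A$ to $SO(3)$, with $F(\tilde\rho(b)\xi)=G(\rho(b)\xi)$ for all $b\in O$ and $\xi\in\mathbb R^2$. Then $g$ is congruent to $f$.*

*Proof:* Shrink $O$ so that $\tilde\rho(O)$ lies in the set given by Lemma 2. There, the three functions (2) are linearly independent over $\mathbb R$, since a dependence multiplied by $\xi_1$ would give (3). Differentiating the hypothesis shows that the corresponding functions for $G$ span the same three-dimensional space. Composing $\tilde\rho$ with a local section of $\rho$ therefore gives a local diffeomorphism $\varphi$, on a connected domain, with
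$$F(\varphi(R)\xi)=G(R\xi).$$

On both sides, $\Theta_0$ acts as $\partial_\theta$ on the common slice. Hence $\varphi_*\Theta_0=\Theta_0$. For $j=1,2$, expanding $\varphi_*\Theta_j$ in the frame gives
$$\xi_j\,\partial_3G_R=\ell_j\,\partial_3F_{\varphi(R)}+v_j\,\partial_\theta F_{\varphi(R)},$$
with real linear forms $\ell_j$ and real numbers $v_j$. Eliminating $\partial_3G_R$ yields (3) with $Q=\xi_2\ell_1-\xi_1\ell_2$ and $\ell=\xi_2v_1-\xi_1v_2$. Both must vanish, so $v_j=0$ and $\ell_j=\lambda\xi_j$. That is, $\varphi_*\Theta_j=\lambda\Theta_j$ for one function $\lambda$.

The $\Theta_0$-component of $[\lambda\Theta_1,\lambda\Theta_2]=\Theta_0$ gives $\lambda^2=1$. Set $Z=\mathrm{diag}(1,1,\lambda)$. The map $R\mapsto ZRZ$ acts on the frame as $\varphi$ does, so $\varphi(R)=R_0ZRZ$ for a fixed rotation $R_0$. Since $Z\xi=\xi$, we get $G(\zeta)=F(R_0Z\zeta)$ at all points $\zeta=R\xi$. These fill an open set, so the identity holds everywhere. ∎

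**Proposition 3:** *Two exceptional structures with the same set of slices are congruent.*

*Proof:* The claim is clear if either structure is radial. Otherwise, write $F=\Psi(q,P)$ and $G=\Psi'(q,P')$ as formal power series. Normalize $P$ so that either $(\alpha,\beta)=(1,0)$, or $u,v$ are independent and $\alpha\ge\beta\ge1$ are coprime. Do the same for $P'$. By symmetry, assume that $\beta=0$ only if $\beta'=0$.

Let $\mathcal X$ be the compact set of binary forms $X(\xi)=P(R\xi)$, viewed on the unit circle, and define $\mathcal X'$ likewise. Each of these forms has a zero on the circle. Say that $X$ and $X'$ *match* if they give the same slice. Every element of either set has a match, and limits of matching pairs match. By considering one nonradial moment, we get fixed nonconstant real polynomials $A,A'$ such that $A(X)=A'(X')$ on the circle for every matching pair.

*Step 1: Reduction to $\Psi=\Psi'$.* Generic planes tending to $u^\perp$ give forms $X_n\to0$ with distinct zero lines of multiplicities $\alpha$ and $\beta$ (a single line if $\beta=0$). A limit point of their matches $X_n'$ is constant on the circle, and hence zero. Thus $X_n'\to0$ and $A(0)=A'(0)$.

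Let $j,j'$ be the orders of $A-A(0)$ and $A'-A'(0)$ at $0$. For large $n$, the forms $X_n^j$ and $(X_n')^{j'}$ have the same zeros on the circle, with multiplicity. Coprimality gives $(\alpha',\beta')=(\alpha,\beta)$, and $X_n'$ is a nonzero multiple of $X_n$. Fix such an $n$ and rescale $P'$ so that $X'_n=X_n$. Since $|\xi|^2$ and $X_n$ are algebraically independent, $\Psi=\Psi'$ and $A=A'$.

*Step 2: Extremal slices.* Let $d=\alpha+\beta$, and let $\tau(X)$ be the coefficient of $e^{id\theta}$ in $X$. Then $|\tau(X)|=2^{-d}|u_R|^\alpha|v_R|^\beta$, where $u_R,v_R$ are the projections of $u,v$ on the plane. Call $X$ *extremal* if $|\tau(X)|$ is maximal. In that case, the plane contains the vectors that occur in $P$, so $P(R\zeta)=X(\zeta_1,\zeta_2)$ on $\mathbb R^3$.

The equation $A(X)=A(X')$ gives $|\tau(X)|=|\tau(X')|$, so extremal forms match extremal forms. If an extremal $X$ matches $X'=X$, we are done. We are also done if it matches $-X$, because $\Psi$ is then even in its second argument.

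*Step 3: The possible matches.* For large $|x|$, the solutions of $A(y)=A(x)$ are finitely many Laurent series
$$y=\omega x+c+\gamma/x+O(x^{-2}),\qquad|\omega|=1 .$$
View a matching pair with $\tau=\tau(X)\neq0$ as Laurent polynomials in $z=e^{i\theta}$. One of these series relates $X'$ to $X$ for large $|z|$, so $\tau(X')=\omega\tau$. The Laurent polynomial $X'-\omega X-c$ has no exponent below $-d$, so it equals $\gamma\tau^{-1}z^{-d}$. Since $X$ and $X'$ are real on the circle, comparing coefficients of $z^{-d}$ gives $(\bar\omega-\omega)|\tau|^2=\gamma$.

Outside finitely many values of $|\tau|$, and so for almost every $R$, this forces $\omega=\pm1$ and $X'=\omega X+c$. Then $A(\omega x+c)\equiv A(x)$. Therefore $X'=X$ or $X'=c-X$, where $c$ is the unique constant, if any, with $A(c-x)\equiv A(x)$. By compactness, every element of $\mathcal X$ or $\mathcal X'$ has a match of one of these two kinds. Step 2 finishes the proof unless $c$ exists and is nonzero. In that case, we distinguish three possibilities.

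- If $d=1$, then $c-X$ is not odd and cannot belong to $\mathcal X'$. So every $X$ matches itself.
- If $d\ge3$, every $X'$ has a multiple zero. So $X'=c-X$ requires the great circle of $X$ to be tangent to $\{P=c\}$ or to meet it at a critical point of $P$ on the sphere. These critical points lie in $\operatorname{span}(u,v)$ and are finite in number. By transversality, almost every great circle does neither. By compactness, every $X$ matches itself.
- If $d=2$, then $P$ has eigenvalues $\lambda_+>0>\lambda_-$ and $0$, and likewise for $P'$. Changing the signs of both if needed, take $c>0$. The form $X$ with maximum $0$ and minimum $\lambda_-$ cannot match $c-X$, which has no zero. So $X\in\mathcal X'$ and $\lambda'_-\le\lambda_-$, with equality by symmetry. Since $\max|\tau|=(\lambda_+-\lambda_-)/4$, also $\lambda_+'=\lambda_+$. Hence $P'$ is a rotation of $P$. ∎

### C. Recovery of the Projections From Noiseless Pixels

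We first show that a differential equation of order at most four that holds for the pixels also holds at every frequency.

**Lemma 3:** *Let $\mathcal L$ be a linear differential operator of order at most 4, with continuous scalar coefficients, on an open subset of $\mathcal A$. If $\mathcal LY_f=0$, then for both signs and all $\xi\in\mathbb C^2$,*
$$\mathcal L\big[e^{\pm i\chi_D(\xi)}\hat p_f(a,\xi)\big]=0 .$$

*Proof:* Fix $R$ and local coordinates $r$ on $SO(3)$ near it. Let $\mathcal P_R$ be the complex span of the pairs of entire functions
$$\big(Q(\xi)\,\partial_r^lF(R\xi),\ (-1)^jQ(\xi)\,\partial_r^lF(R\xi)\big),$$
where $j+k+|l|\le4$ and $Q$ is a binary form of degree $2j+k$. These pairs arise from $j$ derivatives in $D$, $k$ derivatives in $t$, and $|l|$ derivatives in $R$.

For $j+k=0,\dots,4$, the spaces of forms have total dimensions $1,5,12,22,35$. The numbers of admissible multi-indices $l$ are $35,20,10,4,1$. Hence
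$$\dim\mathcal P_R\le35+100+120+88+35=378 .$$
For $C=(C_+,C_-)\in\mathcal P_R$, define
$$Z_C=E\,(e^{i\chi_D}C_+-e^{-i\chi_D}C_-),\qquad w_C(n;t,D)=\int Z_C(\xi)\,e^{i(n-t)\cdot\xi}\,d\xi .$$

At a point $a=(R,t,D)$, the functions
$$C_\pm=e^{it\cdot\xi}e^{\mp i\chi_D}\,\mathcal L[e^{\pm i\chi_D}\hat p_f]$$
form a pair in $\mathcal P_R$, and $\mathcal LY_f(a)=(8\pi^2i)^{-1}w_C|_S$. It thus suffices to show that, for every $R$, the map $C\mapsto w_C|_S$ is injective for a dense set of $(t,D)$. The conclusion then holds at a dense set of points $a$, and everywhere by continuity. The minors of this map are analytic in $(t,D)$, so it is enough to find one point of injectivity.

*Step 1: The infinite grid at large defocus.* Parseval's identity for the periodization of $Z_Ce^{-it\cdot\xi}$ gives
$$\sum_{n\in h\mathbb Z^2}|w_C(n;t,D)|^2=\frac{4\pi^2}{h^2}\sum_{\kappa\in\frac{2\pi}h\mathbb Z^2}e^{it\cdot\kappa}\int Z_C(\xi)\overline{Z_C(\xi+\kappa)}\,d\xi .\tag{5}$$
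Take $D=sI$. Each integral splits into four terms. Each term is the integral of a fixed integrable function against $\exp\big(is(\pm|\xi|^2\pm|\xi+\kappa|^2)\big)$.

The polynomial in this phase is nonconstant unless $\kappa=0$ and the signs are opposite. A nonconstant real polynomial pushes an integrable density forward to an integrable density on the line. By the Riemann–Lebesgue lemma, every term with a nonconstant phase tends to zero as $s\to\infty$. The Gaussian bound on $E$ gives a majorant that is summable in $\kappa$ and independent of $s$ and $t$. So (5) converges, uniformly in $t$, to
$$\frac{4\pi^2}{h^2}\int E^2\,\big(|C_+|^2+|C_-|^2\big)\,d\xi .$$
This Hermitian form is positive definite on $\mathcal P_R$, because $E$ is nonzero near the origin. Since $\mathcal P_R$ is finite-dimensional, we can fix $D=sI$ so that $C\mapsto w_C|_{h\mathbb Z^2}$ is injective for every $t$.

*Step 2: A finite window.* Let $K_k(t)$ be the space of $C$ for which $w_C(\cdot\,;t,D)$ vanishes on $h\{0,\dots,k-1\}^2$, with $K_0(t)=\mathcal P_R$. Let $d_k=\min_t\dim K_k(t)$. By analyticity, this minimum is attained for almost every $t$.

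Suppose that $d_{378}>0$. Since $378\ge d_0\ge d_1\ge\cdots$, we have $d_k=d_{k+1}>0$ for some $k\le377$. Choose $t$ so that both minima are attained on all of $t+h\mathbb Z^2$. On this coset, $K_k=K_{k+1}$. Shifting $t$ translates the window, so for $t'$ in the coset and $j=1,2$,
$$K_{k+1}(t')\subset K_k(t'-he_j)=K_{k+1}(t'-he_j).$$
The dimensions agree, so $K_{k+1}$ is constant on the coset. A nonzero element $C$ of this space satisfies $w_C(n;t,D)=w_C(0;t-n,D)=0$ for all $n\in h\mathbb Z^2$, which contradicts Step 1. Hence $d_{378}=0$. ∎

**Proposition 4:** *Let $O\subset\mathcal A$ be a product of three connected open sets. Let $\Phi$ be an analytic diffeomorphism from $O$ onto an open subset of $\mathcal A$, with $Y_f\circ\Phi=Y_g$. Write $b=(R,t,D)$ and $\Phi(b)=(\tilde R,\tilde t,\tilde D)$. Then, for all $b\in O$,*
$$p_f(\Phi(b))=p_g(b)\qquad\text{and}\qquad H_{\tilde D}=H_D .$$

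*Proof:* Set $\tilde p(b,\xi)=\hat p_f(\Phi(b),\xi)$ and $\tilde\chi=\chi_{\tilde D}$. For $e\in\mathbb R^2$, let $\partial_e$ be the derivative in $t$ along $e$, and let $\delta_e$ be the derivative in $D$ along $ee^{\mathsf T}$.

In the integral (1), $\delta_e^2$ multiplies the integrand by $-(e\cdot\xi)^4$, while $\partial_e^4$ multiplies it by $(e\cdot\xi)^4$. Thus
$$(\delta_e^2+\partial_e^4)\,Y_g=0 .$$
We transport this operator by $\Phi$ and apply Lemma 3 to obtain
$$(\delta_e^2+\partial_e^4)\big[e^{\pm i\tilde\chi}\tilde p\big]=0\quad\text{on }O\times\mathbb C^2.\tag{6}$$

*Step 1: $\tilde D$ does not depend on $t$.* Take $\xi=is\omega$, with $\omega\in\mathbb R^2$ and $s\to\infty$. Then
$$\tilde p=\int e^{s(\tilde t\cdot\omega+\tilde R\omega\cdot x)}\,df(x)>0 .$$
Because $f$ is nonnegative and compactly supported, a derivative of $\tilde p$ of order $k$ in $b$ is $O(s^k)\tilde p$. Every derivative of $\tilde\chi$ in $b$ is a quadratic form in $\xi$, and so is $O(s^2)$. After division by $e^{\pm i\tilde\chi}\tilde p$, equation (6) becomes
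$$s^8\big(\omega^{\mathsf T}(\partial_e\tilde D)\omega\big)^4+O(s^7)=0 .$$
Hence $\partial_e\tilde D=0$ for all $e$. The sum and the difference of the two equations (6), with their exponentials removed, now read
$$\partial_e^4\tilde p+\delta_e^2\tilde p=(\delta_e\tilde\chi)^2\,\tilde p,\tag{7}$$
$$2(\delta_e\tilde\chi)(\delta_e\tilde p)+(\delta_e^2\tilde\chi)\,\tilde p=0.\tag{8}$$

*Step 2: $\tilde D$ does depend on $D$.* Suppose that its derivatives in $D$ vanish identically. By Step 1, $\ker dR\subset\ker d\tilde D$. Both spaces have dimension 5, so they are equal.

Consider the tangent plane $\ker d\tilde R\cap\ker d\tilde D$, along which only $\tilde t$ varies. It lies in $\ker dR$ by the equality just shown. It lies in $\ker dD$ by Step 1 applied to $\Phi^{-1}$. It therefore equals the plane along which only $t$ varies. So $\partial_e\tilde R=0$, and $\partial_e\tilde t\ne0$ for $e\ne0$.

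At $\xi=is\omega$, equation (7) divided by $\tilde p$ then gives $s^4(\omega\cdot\partial_e\tilde t)^4+O(s^3)=0$ for every $\omega$. This is a contradiction.

*Step 3: $\tilde p$ does not depend on $D$, and $\tilde D$ is affine in $D$.* The value $\tilde p(b,0)$ is the mass of $f$, so $\delta_e\tilde p=O(|\xi|)$ near $\xi=0$. The terms of degree two in (8) therefore give $\delta_e^2\tilde\chi=0$. Hence $(\delta_e\tilde\chi)(\delta_e\tilde p)=0$.

Both factors are analytic in $(e,b,\xi)$. The matrices $ee^{\mathsf T}$ span $\mathrm{Sym}_2$, so the first factor is not identically zero, by Step 2. Thus $\delta_e\tilde p\equiv0$, and $\tilde p$ does not depend on $D$.

By (7), $(\delta_e\tilde\chi)^2$ does not depend on $D$ either. By continuity, neither does $\delta_e\tilde\chi$. For fixed $(R,t)$, we conclude that $\tilde D=\Lambda(D)+D_0$, with $\Lambda$ linear.

*Step 4: Comparison along the defocus.* Fix $(R,t)$. For $n\in S$, define the real even functions
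$$r_n(\xi)=\operatorname{Re}\big(\tilde p(b,\xi)e^{in\cdot\xi}\big),\qquad r'_n(\xi)=\operatorname{Re}\big(\hat p_g(b,\xi)e^{in\cdot\xi}\big),$$
which do not depend on $D$. Since the CTF is real and even, $Y_f\circ\Phi=Y_g$ reads
$$\int E(\xi)\sin\big(\xi^{\mathsf T}\Lambda(D)\xi+\chi_{D_0}(\xi)\big)\,r_n(\xi)\,d\xi=\int E(\eta)\sin\big(\eta^{\mathsf T}D\eta+\psi(\eta)\big)\,r'_n(\eta)\,d\eta .\tag{9}$$
By analyticity, this holds for all $D\in\mathrm{Sym}_2$.

As functions of $D$, both sides are Fourier transforms of finite complex measures on $\mathrm{Sym}_2$, which must be equal. The measure on the right is carried by the double cone $\mathcal C=\{\pm\eta\eta^{\mathsf T}\}$, and the one on the left by $\Lambda^*\mathcal C$. The map $\eta\mapsto\eta\eta^{\mathsf T}$ identifies only $\eta$ with $-\eta$, and all densities are even, so there is no cancellation. In particular, for $n=0$, the support on the right contains $\eta\eta^{\mathsf T}$ for all small $\eta$.

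It follows that $\Lambda^*$ is invertible and that $(\Lambda^*)^{-1}(\eta\eta^{\mathsf T})\in\mathcal C$ for all $\eta$. The entries $Q_{11},Q_{12},Q_{22}$ of this matrix are linearly independent real quadratic forms with $Q_{11}Q_{22}=Q_{12}^2$. By unique factorization,
$$(\Lambda^*)^{-1}(\eta\eta^{\mathsf T})=\varepsilon\,(B\eta)(B\eta)^{\mathsf T}$$
for some $B\in GL_2(\mathbb R)$ and $\varepsilon=\pm1$.

Substitute $\xi=B\eta$ in (9), so that $\xi^{\mathsf T}\Lambda(D)\xi=\varepsilon\,\eta^{\mathsf T}D\eta$. Comparing the two measures on the positive half of $\mathcal C$ gives, for all $n\in S$ and almost every $\eta$,
$$\varepsilon\,|\det B|\,E(B\eta)\,e^{i\varepsilon\chi_{D_0}(B\eta)}\,r_n(B\eta)=E(\eta)\,e^{i\psi(\eta)}\,r'_n(\eta).\tag{10}$$

*Step 5: Conclusion.* For almost every small $\eta$, (10) says that $r_n(B\eta)=c(\eta)r'_n(\eta)$, where $c(\eta)\ne0$ does not depend on $n$. Both families satisfy the recurrence
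$$r_0(\xi)+r_{2n}(\xi)=2\cos(n\cdot\xi)\,r_n(\xi).$$
Take $n=he_1$, $he_2$, and $h(e_1+e_2)$. Since $r_n'(0)>0$, we get $\cos(n\cdot B\eta)=\cos(n\cdot\eta)$ near the origin. So $B^{\mathsf T}n=\pm n$ for these three vectors, which forces $B=\pm I$. The sign of $B$ is immaterial, and we take $B=I$.

Now $c=\varepsilon e^{i(\psi-\varepsilon\chi_{D_0})}$ has modulus one. It also equals $r_0/r_0'$, which is positive near the origin. Hence $c=1$ there. The equalities $r_n=r_n'$ for $n=0$ and $n=he_1$ show that $\tilde p$ and $\hat p_g$ have the same real and imaginary parts near the origin. The equality $c=1$ gives
$$\sin\chi_{\tilde D}(\eta)=\operatorname{Im}\big(\varepsilon e^{i\varepsilon\chi_{D_0}(\eta)}e^{i\eta^{\mathsf T}D\eta}\big)=\sin\chi_D(\eta).$$
Both identities extend to all frequencies by analyticity. ∎

### D. Recovery From Noisy Pixels

*Proof of Theorem 1:* We first show that the two clean images have the same law. Both are bounded, so their laws are determined by their moments.

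- For a common additive noise, the characteristic function of the noise is nonzero near the origin. Dividing by it shows that the clean characteristic functions agree there, so all moments agree.
- For Gaussian noise of covariance $\Sigma$, the recorded image $y$ satisfies $\log\mathbb E\,e^{s z\cdot y}=\tfrac12s^2z^{\mathsf T}\Sigma z+O(s)$ as $s\to\infty$. The two covariances therefore agree, and the previous case applies.
- For Poisson noise, the joint factorial moments of the counts are the joint moments of their means.

We can therefore couple $a\sim\pi$ and $b\sim\pi'$ so that $Y_f(a)=Y_g(b)$ almost surely. To do so, draw the common clean image and then draw each parameter from its conditional law.

By Assumption 2), $a$ and $b$ almost surely avoid the null sets of Lemma 1. For each such pair, we obtain a local diffeomorphism $\Phi$ with $\Phi(b)=a$ and $Y_f\circ\Phi=Y_g$. By Proposition 4, $p_f(a)=p_g(b)$ and the two CTFs agree. This proves (a).

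For (b), fix one such $\Phi$. Proposition 4 gives $p_f\circ\Phi=p_g$ on an open set. Translating these projections to their barycenters shows that the centered structures have equal slices at the orientations $\tilde R(b)$ and $R(b)$. Both maps are submersions, so Proposition 2 applies.

For (c), part (a) shows that the slices of the centered structures have the same law. A slice, restricted to the unit disk, depends continuously on $R$. Under full support, the support of this law is thus the compact set of all slices, so the two sets of slices coincide. If both structures are exceptional, Proposition 3 applies. Otherwise (b) applies, after exchanging $f$ and $g$ if needed. ∎

*Proof of Corollary 1:* The clean images of a finite mixture are bounded, so the noise is removed as above. Couple the two models, including their structure labels, so that the clean images agree. Apply Lemma 1 and Propositions 4 and 2 to each of the finitely many pairs of labels. The two selected structures are then congruent almost surely, so each congruence class has the same weight in both mixtures. ∎
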